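\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Constant-Depth Circuits on Graphs of Large Girth Match Quantum Belief Propagation in the Non-Reconstruction Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of belief propagation on a tensor network defines locally consistent quantum marginals. On a graph with loops these need not be close to the marginals of any state, so their energy need not be variational. We prove that on every bounded-degree graph of sufficiently large girth they are prepared, to any fixed average precision, by a quantum circuit of constant depth. We assume bounded local dimension, Schmidt weights bounded below, and non-reconstruction: the information that a bond shares with distant bonds tends to zero, at any prescribed rate. The fixed point need not be unique or attractive, and the graph need not be random. We also prove a converse. Consequently, for 2-local Hamiltonians with bounded terms on such graphs, the best energy density of constant-depth circuits equals the best energy density of non-reconstructing fixed points. As an application, constant-depth circuits match the energy density of every nearest-neighbour Jastrow state with bounded, well-conditioned factors, including glassy ones. The depth is not explicit, and we do not decide whether all Hamiltonians on graphs of large girth have low-energy states of constant depth.
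\end{abstract}

\section{Introduction}

The ground state energy of a local Hamiltonian depends only on a few reduced density matrices. Minimising over matrices that merely agree on their overlaps gives a lower bound, which can be computed by message passing \cite{LRB}. An upper bound needs the opposite step, in which local data are glued into a global state. Lin, Rivera Cardoso and Bondesan \cite{LRB} take this step for commuting Hamiltonians on trees, using quantum Markov networks. They also ask what guarantees message passing can have when it operates directly on the ground state.

A widely used algorithm of this kind is belief propagation (BP) on a tensor network \cite{LP,AA,TF}, which includes the tree tensor network calculations performed on Bethe lattices \cite{Nagaj}. Its marginals are consistent up to the scale of the shortest loop, but they are generally not those of a Markov network. They can be far from the marginals of the tensor network state itself, for example when BP has several fixed points. They can even be far from the marginals of every state. Large girth does not remove the difficulty, because an expander cannot be broken into small trees by deleting few edges.

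The same difficulty appears in Hamiltonian complexity. Some Hamiltonians have no low-energy states of constant circuit depth, which is the NLTS property \cite{ABN}. Bravyi and Vyalyi \cite{BV} and Hastings \cite{Hastings} showed that commuting Hamiltonians on graphs of large girth do not have this property. Their proofs split the local Hilbert spaces exactly, which is not possible for general non-commuting terms.

We therefore ask: which fixed points of BP describe actual quantum states, and how complex are those states?

\subsection{Contributions and related work}

Throughout, the degree, the local dimension and the interaction strength are bounded, and the girth is sufficiently large.

\paragraph{Rounding fixed points to circuits.}
Theorem~\ref{thm:main} shows that a non-reconstructing fixed point, with Schmidt weights bounded below, is approximated on average by a constant-depth circuit. Its energy density is therefore an upper bound to the ground state energy density, up to an error that vanishes with the girth. Loop and cluster expansions \cite{Evenbly,MZ} justify BP when the loop corrections decay fast enough to beat their number, and then compute the tensor network state itself. We need no rate of decay, and the state we prepare is generally a different one. A related classical question is which Markov chains on trees are factors of independent variables \cite{Lyons,NSZ}.

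\paragraph{The variational power of constant depth.}
Theorem~\ref{thm:equal} shows that constant-depth circuits and non-reconstructing fixed points reach exactly the same energy density, for every sequence of 2-local Hamiltonians whose girth diverges. The degree is fixed and the error is arbitrarily small. This differs from product-state approximations \cite{BH} and from the fixed-depth obstructions of \cite{AG}, both of which take the degree to be large.

\paragraph{Jastrow states.}
Theorem~\ref{thm:jastrow} removes the non-reconstruction hypothesis for nearest-neighbour Jastrow states with bounded, well-conditioned factors. This rules out NLTS at large girth for a class of non-commuting Hamiltonians, with no high-temperature assumption.

\paragraph{Techniques.}
The circuit lets neighbouring vertices exchange halves of privately simulated trees, in the spirit of recombination dynamics \cite{CaputoSinclair}. Its errors are controlled by the Bethe entropy, which is the quantum analogue of Bowen's $f$-invariant \cite{Bowen}. The exchange is built from the Connes--St\o rmer theorem \cite{CS,HS}. The entropy estimate adapts the Kesten--Stigum second moment argument \cite{KS,EKPS} and the robust reconstruction argument of Janson and Mossel \cite{JM} to quantum channels.

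\subsection{Organisation}

Section~\ref{sec:marginals} defines fixed points and reconstruction. Section~\ref{sec:results} states the theorems. Section~\ref{sec:algorithm} describes the circuit and states the four lemmas behind it. Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Locally consistent marginals from tensor networks}\label{sec:marginals}

Let $G=(V,E)$ be a graph with $n$ vertices and degree at most $\Delta$. We write $B_r(v)$ for the ball of radius $r$ around a vertex, and $B_r(e)=B_r(u)\cup B_r(v)$ for an edge $e=uv$. Entropy, mutual information and relative entropy are denoted by $S$, $I$ and $D$, with natural logarithms. A Hamiltonian is a sum $H=\sum_{e\in E}h_e$ on qudits of dimension $d$, with $\|h_e\|\le1$.

\subsection{Fixed points}

\begin{definition}[Fixed point]
A \emph{$\chi$-fixed point} assigns a diagonal density matrix $\lambda_e\succeq \mathbf 1/\chi$ to each edge, and a unit vector
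\[
\psi_v\in\mathcal H_v\otimes\bigotimes_{e\ni v}K_{v,e}
\]
to each vertex, such that the marginal of $\psi_v$ on each \emph{leg} $K_{v,e}$ is $\lambda_e$. The \emph{site} $\mathcal H_v$ consists of a qudit and an ancilla of dimension at most $\chi$.
\end{definition}

This is the Vidal gauge. Any tensor network with a positive definite solution of the BP equations can be brought to this form, for some $\chi$ \cite{AA,TF}. Each leg has dimension at most $\chi$.

For a subtree $X$, define $\psi_X$ by contracting $\bigotimes_{v\in X}\psi_v$ with $\sum_i\lambda_{e,i}^{-1/2}\bra{ii}$ along every edge of $X$. Adding a vertex to $X$ applies an isometry to one dangling leg. Hence $\psi_X$ is a unit vector, and its marginals $\mu_X$ on the sites are consistent under restriction. In particular they are feasible for the local relaxations of \cite{LRB} whose clusters are balls of radius well below the girth.

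\subsection{Reconstruction}

\begin{definition}[Leak]
Let $\vec e=(u\to v)$ be a directed edge, lifted to the universal covering tree. Let $X$ consist of the vertices on the side of $v$ at distance less than $r$ from $v$. The \emph{leak} $\gamma_r(\vec e)$ is the mutual information in $\psi_X$ between $K_{v,e}$ and all the other dangling legs.
\end{definition}

The leak is non-increasing in $r$. For a non-increasing function $\omega$ with $\omega(r)\to0$, we call a fixed point \emph{$\omega$-non-reconstructing} if, for all $r$,
\begin{equation}\label{eq:nonrec}
\sum_{\vec e}\gamma_r(\vec e)\le\omega(r)\,n .
\end{equation}

\paragraph{Example.}
Let $b_v$ be positive probability distributions on $\{1,\dots,d\}$. For $e=uv$, let $\Psi_e\in\mathbb C^d\otimes\mathbb C^d$ be a unit vector of full Schmidt rank such that $b_e=|\Psi_e|^2$ has marginals $b_u$ and $b_v$. In the Schmidt bases of the $\Psi_e$, the vectors
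\begin{equation}\label{eq:chain}
\psi_v=\sum_x b_v(x)^{1/2}\,\ket x\otimes\bigotimes_{e\ni v}\Big(b_v(x)^{-1/2}\bra x_v\Psi_e\Big)
\end{equation}
form a fixed point. Measuring the sites gives the Markov chain with edge marginals $b_e$. The channel from a leg to the distant legs measures $x$, runs this chain, and prepares the legs from the last spins. So $\gamma_r(u\to v)$ is at most the classical mutual information between the spin at $v$ and the spins at distance $r-1$ in its branch.

\section{Upper bounds to the ground state energy}\label{sec:results}

A \emph{depth-$T$ state} is prepared from a product state by $T$ layers of unitaries, each layer acting on disjoint edges or vertices. Each vertex may hold $T$ ancilla qubits, which are discarded at the end.

\subsection{Rounding a fixed point}

\begin{theorem}\label{thm:main}
Fix $d,\Delta,\chi,\ell$, a precision $\epsilon>0$ and a non-increasing function $\omega(r)\to0$. There is an integer $T$ with the following property. Suppose that $G$ has girth greater than $4T$, and that a $\chi$-fixed point on $G$ satisfies \eqref{eq:nonrec} for $r\le T$. Then some depth-$T$ state $\rho$ satisfies
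\[
\sum_{v\in V}\big\|\rho_{B_\ell(v)}-\mu_{B_\ell(v)}\big\|_1\le\epsilon n .
\]
In particular, for $\ell\ge1$, every Hamiltonian on $G$ has ground state energy
$E_0\le\Tr H\rho\le\sum_e\Tr h_e\mu_e+\Delta\epsilon n$.
\end{theorem}

Consider \eqref{eq:chain} with $\Psi_e(x,y)=\frac12(1+s_e\vartheta xy)^{1/2}$, for spins $x,y=\pm1$, arbitrary signs $s_e$ and $0<\vartheta<1$. It is non-reconstructing when $(\Delta-1)\vartheta^2<1$ \cite{EKPS}. This extends well beyond the uniqueness regime $(\Delta-1)\vartheta\le1$.

The same example shows that \eqref{eq:nonrec} cannot be dropped. On a non-bipartite Ramanujan graph \cite{LPS}, every state has average correlation $\langle Z_uZ_v\rangle\ge-2\sqrt{\Delta-1}/\Delta$. The fixed point with all $s_e=-1$ has correlation $-\vartheta$, which violates this bound for $\Delta\ge3$ and $\vartheta$ close to $1$.

\subsection{The energy reached in constant depth}

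Let $H_m$ be Hamiltonians on graphs with $n_m$ vertices, with $d$ and $\Delta$ fixed. Define
\[
e_{\rm circ}=\inf_T\ \limsup_{m\to\infty}\ \frac1{n_m}\inf_{\rho}\Tr H_m\rho,
\qquad
e_{\rm BP}=\inf_{\chi,\omega}\ \limsup_{m\to\infty}\ \frac1{n_m}\inf_\mu\sum_e\Tr h_e\mu_e .
\]
Here $\rho$ ranges over depth-$T$ states, and $\mu$ over $\omega$-non-reconstructing $\chi$-fixed points.

\begin{theorem}\label{thm:equal}
If the girth tends to infinity, then $e_{\rm circ}=e_{\rm BP}$.
\end{theorem}

\subsection{Jastrow states}

A \emph{$c$-regular Jastrow state} has amplitudes $\Psi(\sigma)\propto\prod_{e=uv}\phi_e(\sigma_u,\sigma_v)$. Each $\phi_e$ is a complex $d\times d$ matrix whose singular values, and whose entries in modulus, lie in $[c,1/c]$.

\begin{theorem}\label{thm:jastrow}
For all $d,\Delta$ and $c,\epsilon>0$ there is an integer $T$ with the following property. If $G$ has girth greater than $4T$, then for every Hamiltonian $H$ and every $c$-regular Jastrow state $\Psi$ on $G$, some depth-$T$ state $\rho$ has $\Tr H\rho\le\bra\Psi H\ket\Psi+\epsilon n$.
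\end{theorem}

This covers the coherent Gibbs state of a $\pm J$ Ising spin glass at any fixed positive temperature. Such a state may have long-range order. The proof selects one of its pure phases and applies Theorem~\ref{thm:main}.

\section{Distributed algorithm}\label{sec:algorithm}

Initially each vertex privately simulates a large tree around itself. The circuit then visits the edges and tries to replace simulated neighbours by real ones. Each attempt makes a small error, and later attempts could amplify it. We will prevent this with a potential function.

A \emph{local state of radius $R$} is a family of states $\nu$ on the balls $B_R(v)$ that agree on the overlaps of neighbouring balls. All radii below are much smaller than the girth.

\subsection{Surgeries}

Let $X\supseteq B_t(e)$ be a subtree. The edge $e$ divides it into a left and a right side. On two copies of $X$, let $\Theta$ be conjugation by the unitary that swaps the two right sides.

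\begin{definition}[Surgery]
A \emph{surgery} of radius $t$ at $e$ is an instrument $(\mathcal F,\mathcal S)$ on two copies of $B_t(e)$ that commutes with exchanging the copies. Its outcomes are called failure and success. It acts on a state $\nu$ of $X$ by
\[
\mathcal K\nu=\Tr_2\big[\mathcal F(\nu\otimes\nu)+\Theta\mathcal S(\nu\otimes\nu)\big],
\]
where $\Tr_2$ discards the second copy. Its failure probability is $\Tr\mathcal F(\nu\otimes\nu)$.
\end{definition}

By the exchange symmetry, swapping the left sides instead gives the same $\mathcal K\nu$. The map $\mathcal K$ commutes with discarding sites outside $B_t(e)$. It also preserves the marginal of each side of $X\setminus B_t(e)$.

Put $\gain(X)=S((\mathcal K\nu)_X)-S(\nu_X)$. If we add a site $y$ to either side of $X$, then $\mathcal K$ can be realised by a channel on $X$ that does not touch $y$. Such a channel cannot decrease $S(y|X)$. Therefore
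\begin{equation}\label{eq:gain}
\gain(X)\le\gain(X')\qquad\text{for subtrees }B_t(e)\subseteq X\subseteq X' .
\end{equation}

\begin{lemma}[Accurate surgery]\label{lem:surgery}
Fix bounds on the degree and site dimension, integers $r,k$, and numbers $\Lambda,\eta,\theta>0$. There is an integer $t>r$ with the following property. Let $\nu$ be a state on a tree $B_{t+2k}(e)$, and let $A_1,A_2$ be the two sides of $B_t(e)\setminus B_r(e)$. Suppose that $\|\nu_{A_1A_2}-\nu_{A_1}\otimes\nu_{A_2}\|_1\le\theta$. Then some surgery of radius $t$ has failure probability at most $20\theta$ and satisfies
\begin{equation}\label{eq:accurate}
\Lambda\sum_{v:\,B_k(v)\cap B_t(e)\neq\emptyset}\big\|(\mathcal K\nu)_{B_k(v)}-\nu_{B_k(v)}\big\|_1\le\gain(B_t(e))+\eta .
\end{equation}
\end{lemma}

The important point is that $\eta$ is independent of $\theta$. Correlations between the two sides cause heralded failures, but they do not limit the accuracy.

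\subsection{From surgeries to circuits}

We apply two operations to a local state of radius $R$.

A \emph{cut} deletes an edge from the graph and restricts the marginals to the smaller balls.

A \emph{round} applies surgeries at a set of edges whose balls $B_t(e)$ are disjoint. Put $R'=R-2t-1$. Let the \emph{bag} $X_w\subseteq B_R(w)$ be the union of $B_{R'}(w)$ with those balls $B_t(e)$ that meet it. Each bag is a subtree which contains or avoids each of these balls. Taking the edges in a fixed order, apply each surgery to all bags that contain its ball. The bag states remain consistent, and they restrict to a local state of radius $R'$. We order the edges by colour, using a bounded number of colours such that edges of one colour are at distance greater than $10R_0$. Here $R_0$ is the initial radius.

\begin{lemma}[Realisation]\label{lem:circuit}
Let $\nu$ be obtained from a local state of radius $R_0$ by at most $N$ rounds and any number of cuts, with each edge used in at most one surgery or cut. There is an integer $T$, depending only on $R_0$, $N$, the degree and the site dimension, with the following property. If the girth exceeds $4T$, then some depth-$T$ state $\rho$ satisfies
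\[
\|\rho_B-\nu_B\|_1\le2\sum_{e\subseteq B}p_e
\]
for every ball $B$ on which $\nu$ is defined and all of whose edges underwent surgery. Here $p_e$ is the failure probability at $e$.
\end{lemma}

\subsection{Bethe entropy}

Define
\[
F_R(\nu)=\sum_vS(\nu_{B_R(v)})-\sum_{uv}S(\nu_{B_R(u)\cap B_R(v)}),
\]
where edges and balls refer to the current graph.

\begin{lemma}[Entropy balance]\label{lem:bethe}
\leavevmode
\begin{enumerate}
\item[(a)] $F_R(\nu)$ is non-increasing in $R$.
\item[(b)] If $R>t$, cutting $e$ increases $F_R$ by at least the mutual information $I_e$ between the two sides of $B_t(e)$.
\item[(c)] A round that takes $\nu$ to $\nu'$ satisfies $F_{R'}(\nu')\ge F_R(\nu)+\sum_e\gain(B_t(e))$.
\end{enumerate}
\end{lemma}

In the fixed point, the two sides of $e$ share information $2S(\lambda_e)$. If earlier errors have created more than this, we will cut $e$ and collect the excess as entropy. The next lemma says that there is almost no room for such entropy, so few cuts can occur.

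To \emph{open} an edge of a fixed point means to delete it and regard its two legs as parts of the adjacent sites. The result is a fixed point with larger sites. On the subtrees that remain, it has the same marginals on the original sites.

\begin{lemma}[Entropy of sparse cuts]\label{lem:price}
Under the hypotheses of Theorem~\ref{thm:main}, with $T$ large, one can open at most $(1+\Delta)\epsilon n$ edges to obtain a fixed point $\mu$ on a graph $G_1$ with the following properties at all radii up to $T$.
\begin{enumerate}
\item[(a)] $\gamma_r(\vec e)\le\omega'(r)$ for every $\vec e$, where $\omega'(r)$ decreases to $0$.
\item[(b)] $F_R(\mu)\ge-\Delta\,\omega'(R)\,n$.
\item[(c)] For every $\epsilon'>0$ there is an $s$, and then for every $\delta>0$ there is a $k_0$, such that the following holds for $k\ge k_0$. If the edges of a set $Z$ are at mutual distance greater than $s$ in $G_1$, then on $G_1-Z$
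\[
F_k(\mu)\le\sum_{e\in Z}\big(2S(\lambda_e)+\epsilon'\big)+\delta n .
\]
\end{enumerate}
The function $\omega'$ and the constants $s,k_0$ do not depend on $T$, on the graph or on the fixed point.
\end{lemma}

\section{Discussion and future work}\label{sec:discussion}

We have shown that, at large girth, the non-reconstructing fixed points of BP describe the same local statistics as constant-depth circuits, up to small average error.

We have not shown that every 2-local Hamiltonian at large girth has low-energy states of constant depth. By Theorem~\ref{thm:equal}, this is now equivalent to a statement about tensor networks: that non-reconstructing fixed points approach the ground state energy density. A natural route is to purify a pure phase of a low-temperature Gibbs state. Its bonds have infinite dimension, however, and our proof of Lemma~\ref{lem:price} needs the Schmidt weights to be bounded below.

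Lemma~\ref{lem:surgery} is proved by compactness, so we have no explicit bound on the depth or the girth. A quantitative version would turn BP calculations into numerical upper bounds, to be paired with the lower bounds of \cite{LRB}.

\appendix
\section{Proofs of theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove the bound $C\epsilon n$ with $C=C(\Delta,\ell)$, which suffices after rescaling $\epsilon$. Apply Lemma~\ref{lem:price} and work on $G_1$. Set $\theta=\epsilon/20$ and $\epsilon'=\theta^2/6$.

\paragraph{When surgery is possible.}
We claim that there are $r$ and $\zeta\in(0,1]$ with the following property for every $t>r$. Suppose that $B_r(e)$ contains no cut edge, that $\|\nu_{B_r(e)}-\mu_{B_r(e)}\|_1\le\zeta$, and that $I_e\le2S(\lambda_e)+2\epsilon'$. Then the hypothesis of Lemma~\ref{lem:surgery} holds at $e$.

Let $N_1,N_2$ be the two sides of $B_r(e)$. The vector $\psi_{B_r(e)}$ arises by applying an isometry to each half of $\sum_i\lambda_{e,i}^{1/2}\ket{ii}$. For large $r$, the dangling legs on one side are almost uncorrelated with the other half, by Lemma~\ref{lem:price}(a). Uhlmann's theorem then gives channels $N_1\to K_1$ and $N_2\to K_2$ that approximately recover this two-leg pure state from $\mu$. For small $\zeta$ they also recover it from $\nu$. By data processing and continuity of entropy,
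\[
I(N_1:N_2|A_1A_2)\ge I(K_1:K_2|A_1A_2)\ge I(K_1:K_2)-2S(K_1K_2)\ge2S(\lambda_e)-\epsilon' .
\]
The chain rule gives $I_e\ge I(A_1:A_2)+I(N_1:N_2|A_1A_2)$. Hence $I(A_1:A_2)\le3\epsilon'$, and Pinsker's inequality proves the claim.

\paragraph{Parameters.}
Take $s>r$ as in Lemma~\ref{lem:price}(c). Choose $\delta$ so small that at most $\epsilon n$ edges lie within distance $s$ of any set of at most $4\delta n/\epsilon'$ edges. Take $k\ge\max(k_0,r+1,\ell)$, and define on the current graph
\[
\dist(\nu)=\sum_v\|\nu_{B_k(v)}-\mu_{B_k(v)}\|_1 .
\]
Entropy is uniformly continuous in bounded dimension. So $F_k(\nu)\le F_k(\mu)+\delta n+C_1\dist(\nu)$ for some constant $C_1$. Put $\Lambda=C_1+4\delta\Delta/(\epsilon\zeta)$ and $\eta=\delta/\Delta$, and take $t$ from Lemma~\ref{lem:surgery}.

\paragraph{The process.}
Start from $\nu=\mu$ at a radius $R_0$ fixed below. Let $Z$ be the set of edges cut so far. Call an edge $e$ \emph{available} if it has not been used, is at distance greater than $s$ from $Z$ in $G_1$, and satisfies $\|\nu_{B_r(e)}-\mu_{B_r(e)}\|_1\le\zeta$. Repeat the following steps.
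\begin{enumerate}
\item While some available edge has $I_e>2S(\lambda_e)+2\epsilon'$, cut it.
\item If at most $\epsilon n$ edges are available, stop.
\item Choose a maximal set of available edges at mutual distance greater than $2t+2k$. Perform a round on this set, with the surgeries of Lemma~\ref{lem:surgery}.
\end{enumerate}
Each round uses at least a fixed fraction of the available edges. The number of rounds is therefore at most some $N=N(\Delta,t,k,\epsilon)$. Choose $R_0>(2t+1)N+t+2k+1$ with $\Delta\omega'(R_0)\le\delta$. Finally take $T\ge3R_0$ large enough for Lemmas~\ref{lem:circuit} and~\ref{lem:price}.

\paragraph{The potential.}
With $R$ the current radius, let
\[
\mathcal P=\Lambda\dist(\nu)-F_R(\nu)+\sum_{e\in Z}\big(2S(\lambda_e)+2\epsilon'\big).
\]
Initially $\mathcal P\le\delta n$, by Lemma~\ref{lem:price}(b). A cut does not increase $\dist$, so it does not increase $\mathcal P$, by Lemma~\ref{lem:bethe}(b). In a round, no surgery changes the state on the ball $B_{t+2k}(e)$ of another. By \eqref{eq:accurate} and Lemma~\ref{lem:bethe}(c), each surgery adds at most $\eta$ to $\mathcal P$. Thus $\mathcal P\le2\delta n$ throughout.

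On the other hand, $F_R(\nu)\le F_k(\nu)$, and Lemma~\ref{lem:price}(c) applies to $Z$. This gives
\[
(\Lambda-C_1)\dist(\nu)+\epsilon'|Z|\le4\delta n .
\]
So at most $\epsilon n$ edges lie within distance $s$ of $Z$. Also $\dist(\nu)\le\epsilon\zeta n/\Delta$, so at most $\epsilon n$ edges fail the last condition for availability.

When the process stops, all but $(4+\Delta)\epsilon n$ edges of $G$ have therefore undergone surgery, each with failure probability at most $\epsilon$. Apply Lemma~\ref{lem:circuit} to the balls $B_\ell(v)$ that contain no exceptional edge, and bound the error by $2$ on the others. Together with $\dist(\nu)\le\epsilon n$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:equal}}

Theorem~\ref{thm:main} gives $e_{\rm circ}\le e_{\rm BP}$. For the converse, take a depth-$T$ circuit. Each edge has a bounded light cone. So we may take the gates and input vectors from a fixed finite set, while changing every edge marginal by an arbitrarily small amount.

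Lift the circuit to the universal cover, keep the ancillas, and let $\Omega$ be the resulting pure state. For any finite subtree $X$, the state $\Omega$ is obtained by a finitely supported unitary from a product of pure states on $X$ and on the branches attached to $X$. Hence $\Omega$ is a vector in the corresponding tensor product, and it has finite Schmidt rank across each edge.

The Schmidt weights $\lambda_e$ depend only on the circuit within a bounded distance of $e$. They take finitely many values, so the non-zero ones are uniformly bounded below. Let $K_{v,e}$ be the span of the Schmidt vectors of the branch attached to $v$ at $e$, and let $\psi_v$ be $\Omega$ regarded as a vector in $\mathcal H_v\otimes\bigotimes_eK_{v,e}$. Choose Schmidt bases on one lift of each edge and transport them by deck transformations. This defines a $\chi$-fixed point on $G$, with $\chi$ independent of $G$.

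At large girth it has the same edge marginals as the circuit. Regions at distance greater than $2T$ are uncorrelated in $\Omega$, so $\gamma_r=0$ for $r>2T$. Therefore $e_{\rm BP}\le e_{\rm circ}$. \qed

\subsection{Proof of Theorem~\ref{thm:jastrow}}

Suppose that the statement fails for every $T=m$, and take a sequence of counterexamples. Sample $\sigma$ from $|\Psi|^2$. Let $b^r_e$ be the conditional law of the two spins on $e$, given the spins outside $B_r(e)$. This is a backward martingale in $r$. Setting $a_r=\frac1n\sum_e\mathbb E\|b_e^r\|_2^2$, we have
\[
\frac1n\sum_e\mathbb E\|b^r_e-b_e^R\|_2^2=a_r-a_R\qquad(r\le R).
\]
Pass to a subsequence on which each $a_r$ converges to some $\bar a_r$, and let $\bar a=\lim_r\bar a_r$. Let $R\to\infty$ so slowly that $2R<m$ and both $a_{\lfloor R/2\rfloor}$ and $a_{2R}$ tend to $\bar a$. Below, $o(1)$ refers to averages over $\sigma$ and over the location in the graph.

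Let $b_v$ be the conditional law of $\sigma_v$ given the spins outside $B_R(v)$. Under this conditioning, a ball of fixed radius around $v$ carries a Markov chain. Its edge marginals are $b_e^R+o(1)$, because the conditioning lies between those that define $b_e^{\lfloor R/2\rfloor}$ and $b_e^{2R}$. In particular the marginals of $b^R_{uv}$ are $b_u+o(1)$ and $b_v+o(1)$. All these probabilities are bounded below, and $b_e^R$ is obtained by rescaling the rows and columns of $|\phi_e|^2$.

By Sinkhorn scaling, there is a positive rescaling $\Psi_e$ of the rows and columns of $\phi_e$ such that $b_e=|\Psi_e|^2$ has exactly the marginals $b_u,b_v$. The scaled matrix is unique and depends continuously on the data, so $b_e=b_e^R+o(1)$. The scaling factors are bounded above and below. Hence \eqref{eq:chain} is a random $\chi$-fixed point with $\chi=\chi(d,\Delta,c)$. On balls of fixed radius, its Markov chain is within $o(1)$ of the conditional law of $|\Psi|^2$.

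Relative entropy is at most a constant times squared distance when probabilities are bounded below. The remark after \eqref{eq:chain} therefore gives, for each fixed $r\ge2$,
\[
\frac1n\,\mathbb E\sum_{\vec e}\gamma_r(\vec e)\le C(\bar a_{r-2}-\bar a)+o(1).
\]

Next we compare energies. We have $\bra\Psi h_e\ket\Psi=\mathbb E\sum_x\bra{\sigma_e}h_e\ket x\,\Psi(\sigma^x)/\Psi(\sigma)$, where $\sigma^x$ has the spins on $e$ replaced by $x$. The summand is a bounded function of the spins in $B_1(e)$. The same formula holds for the fixed point, whose amplitudes differ from those of $\Psi$ by positive single-site factors. Each such factor is constant up to a relative error $o(1)$, because the single-site conditional laws of the two measures agree up to $o(1)$. So the expected energy of the fixed point is $\bra\Psi H\ket\Psi+o(n)$.

Choose $r_1<r_2<\cdots$ with $C(\bar a_{r_j-2}-\bar a)<4^{-j}$, and fix a small $\epsilon_1>0$. Let $\omega(r)=2^{-j}/\epsilon_1$ for $r_j\le r<r_{j+1}$, and let $\omega$ be a large constant for $r<r_1$. Take $T$ from Theorem~\ref{thm:main} with precision $\epsilon_1$. For large $m$, Markov's inequality shows that \eqref{eq:nonrec} holds for all $r\le T$ with probability at least $1-\epsilon_1$. Some sample in this event has energy at most $\bra\Psi H\ket\Psi+O(\Delta\epsilon_1n)$. For small $\epsilon_1$, Theorem~\ref{thm:main} now gives a contradiction. \qed

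\subsection{Proofs from Section~\ref{sec:algorithm}}

\subsubsection{Proof of Lemma~\ref{lem:surgery}}

We use standard modular theory \cite{Takesaki} and the following two results.
\begin{enumerate}
\item[(I)] A state $\phi$ is KMS at inverse temperature $1$ if
$\phi(a^*[H,a])\ge\phi(a^*a)\log\big(\phi(a^*a)/\phi(aa^*)\big)$
for all $a$ in the domain of the generator $[H,\cdot\,]$ \cite[Theorem 5.3.15]{BR}.
\item[(II)] Let $M$ be a von Neumann algebra with separable predual that is a direct integral of type III$_1$ factors. Two normal positive functionals that agree on the centre of $M$ are approximately unitarily equivalent in norm \cite{CS,HS}.
\end{enumerate}
In (I) it suffices to test local $a$. Indeed, for a bounded finite-range interaction on a bounded-degree graph, Lieb--Robinson tails at a fixed time decay faster than any exponential. So the finite-volume evolutions of a local operator converge in the graph norm of the generator, and local operators form a core.

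\paragraph{Step 1: compactness and duality.}
Suppose that the lemma fails for every $t$. Along a subsequence of counterexamples, the trees and states converge locally to a state $\nu$ on a possibly infinite tree. Outside $B_r(e)$, this state is within $\theta$ in norm of the product of its left and right marginals.

Let $\gain(\infty)$ be the increasing limit of $\gain(X)$. It suffices to find surgeries for $\nu$, of any finite radius and with failure probability at most $19\theta$, that satisfy \eqref{eq:accurate} with $\gain(\infty)$ and arbitrarily small $\eta$. Continuity and \eqref{eq:gain} then contradict the choice of counterexamples.

These surgeries form a convex set, on which $\gain(\infty)$ is concave. We may assume that it is finite, since otherwise we are done. The left side of \eqref{eq:accurate} is the maximum of $\sum_v(\mathcal K\nu-\nu)(\Phi_v)$ over Hermitian operators $\Phi_v$ on $B_k(v)$ with $\|\Phi_v\|\le\Lambda$. The families $\Phi$ form a compact convex set, and each surgery involves only finitely many terms. By the minimax theorem we may fix $\Phi$. It remains to make the \emph{cost}
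\[
\sum_v(\mathcal K\nu-\nu)(\Phi_v)-\gain(\infty)
\]
smaller than any given positive number. We define the cost of a local channel on one copy in the same way. Costs add under composition.

\paragraph{Step 2: reduction to a KMS state.}
Let $c_*$ be the infimum of the costs of local channels applied to $\nu$. The surgery that does nothing and always declares success has cost bounded above uniformly over states. If $c_*=-\infty$, we precede it by a channel of very negative cost on both copies, and we are done.

Otherwise take channels $\mathcal N_j$ with costs $c_j\to c_*$, and put $\nu_j=\mathcal N_j\nu$. By Pinsker's inequality, the channel $(\mathcal N_i+\mathcal N_j)/2$ has cost at most $(c_i+c_j)/2-\|\nu_i-\nu_j\|^2/8$. So $\nu_j$ converges in norm to a state $\phi$. No local channel has negative cost on $\phi$, since it would then improve $\mathcal N_j$ beyond $c_*$ for large $j$.

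Testing local unitaries shows that $\phi$ is stationary for $\Phi$. Testing weak depolarising noise shows that its finite marginals have full rank. Now test the Lindbladian with one local jump operator $a$. The derivative of the energy is $\phi(a^*[\sum_v\Phi_v,a])$. In a finite region with eigenvalues $p_i$, the derivative of the entropy is
\[
\sum_{i,j}|a_{ji}|^2p_i\log\frac{p_i}{p_j}\ge\phi(a^*a)\log\frac{\phi(a^*a)}{\phi(aa^*)},
\]
by the log-sum inequality. By (I), $\phi$ is KMS for $\Phi$.

It now suffices to find a surgery for $\phi$ with failure probability below $19\theta$ and arbitrarily small cost. For $\nu$, we then precede it by $\mathcal N_j\otimes\mathcal N_j$ with $j$ large.

\paragraph{Step 3: bounding the cost by work.}
Adjoin to the two copies an ancilla in a product state $\tau$. It consists of infinitely many qubits in each of the states $\mathrm{diag}(\frac12,\frac12)$, $\mathrm{diag}(\frac13,\frac23)$ and $\mathrm{diag}(\frac14,\frac34)$. Let $H$ be the sum of $\Phi$ on both copies and $-\log\tau$ on the ancilla.

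The state $\varphi=\phi\otimes\phi\otimes\tau$ is KMS for $H$. The state $\varphi'=\varphi\circ\Theta$ is KMS for $\Theta(H)=H+J$, where $J$ is a local operator. Write $\partial x=(H+J)x-xH$.

Given a local operator $x$, take one more maximally mixed qubit and define
\[
y=x\otimes\ket1\bra0+\Theta(x^*)\otimes\ket0\bra1,\qquad
C=\cos\big(\tfrac\pi2|y|\big),\qquad
N=y\,|y|^{-1}\sin\big(\tfrac\pi2|y|\big).
\]
Here $C$ and $N$ are power series in $y$ and $y^*$. Use them as the Kraus operators of failure and success. Discarding the ancilla and averaging over the exchange of copies gives a surgery.

In a finite region $X$ containing the support, let $U$ be the swap that implements $\Theta$. Since $\Theta(y)=y^*$, the operator $Uy$ is self-adjoint. The overall channel has Kraus operators $\cos(\frac\pi2Uy)$ and $\sin(\frac\pi2Uy)$. It is unital, so it does not decrease the total entropy. The entropy of the ancilla increases by at most its energy increase. By subadditivity and concavity, $2\gain(X)$ is at least minus that energy increase. Therefore twice the cost is at most the total work
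\begin{equation}\label{eq:work}
W(x)=\varphi\big(C[H,C]+N^*\partial N\big).
\end{equation}
The failure probability is $\varphi(C^2)$.

Let $M$ be the von Neumann algebra generated in the GNS representation of $(\varphi+\varphi')/2$. The map $\Theta$ extends to $M$. So do both dynamics, since they differ by a bounded perturbation.

It is enough to find a suitable $x\in M$ that is norm-differentiable under the flow $x\mapsto e^{i\xi(H+J)}xe^{-i\xi H}$. To see this, note that $W(x)$ and $\varphi(C^2)$ are continuous under bounded $*$-strong convergence of the pair $(x,\partial x)$. First average $x$ over the flow with a narrow Gaussian. Then, by Kaplansky's theorem, replace $x$ inside this average by a local operator. Finally use the core property to make the result local.

\paragraph{Step 4: an operator that does no work.}
Let $p,p'$ be the restrictions of $\varphi,\varphi'$ to the centre of $M$. Outside a sufficiently large finite region, $\phi$ is within $5\theta/4$ of the product of its two sides. Two copies of that product are invariant under $\Theta$. The centre lies in the weak closure of the observables outside any finite region, so $\|p-p'\|\le5\theta$.

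Let $h=dp'/dp$, and let $z$ be the central projection on which $\frac12\le h\le2$. Then $\Theta(z)=z$ and $p(1-z)\le10\theta$. KMS states have central supports, so $\varphi$ and $\varphi'$ are faithful on $Mz$. Their modular groups are generated by $H$ and $H+J$. Two cocycles that relate the same pair of modular groups differ by a central unitary group. Hence the relative modular flow on $Mz$ is
\[
\sigma_\xi(x)=[D\varphi':D\varphi]_\xi\,\sigma^\varphi_\xi(x)=e^{i\xi w}\,e^{-i\xi(H+J)}xe^{i\xi H}
\]
for a self-adjoint $w$ affiliated with the centre. Applying $\Theta$ takes both $[D\varphi':D\varphi]_\xi$ and $e^{-i\xi(H+J)}e^{i\xi H}$ to their adjoints, so $\Theta(w)=-w$. Shrink $z$ symmetrically so that $w$ is bounded on it and $p(1-z)\le11\theta$.

The maximally mixed ancilla qubits provide a classical variable $\upsilon$, uniform on $[0,1]$ and fixed by both dynamics. Put $P=z\,\mathbf 1[\upsilon\le h]$ and $P'=\Theta(P)$. The functionals $P\varphi$ and $P'\varphi'$ both restrict to the measure $z\min(p,p')$ on the centre. This measure is invariant under $\Theta$, while $w$ is odd. Consequently
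\begin{equation}\label{eq:P}
\varphi(P)\ge1-16\theta,\qquad\varphi(wP)=0 .
\end{equation}

The ancilla generates the Araki--Woods factor of type III$_1$, and its tensor product with any factor is again of type III$_1$. So (II) gives unitaries $u_j\in Mz$ with $\|u_j(P\varphi)u_j^*-P'\varphi'\|\to0$. Put $x_j=P'u_jP$.

Let $\Omega,\Omega'$ represent $\varphi,\varphi'$ in the standard form of $Mz$. The Powers--St\o rmer inequality gives $\|x_j\Omega-\Omega'x_j\|\to0$. It also shows that $\varphi(x_j^*x_j)$ and $\varphi'(x_jx_j^*)$ tend to $\varphi(P)$. The first limit says that $(1-\boldsymbol\Delta^{1/2})x_j\Omega\to0$, where $\boldsymbol\Delta$ is the relative modular operator. By the spectral theorem, $(\sigma_\xi(x_j)-x_j)\Omega\to0$ for each $\xi$. In the same way, $(\sigma_\xi(x_j)-x_j)^*\Omega'\to0$.

Let $x$ be the average of $\sigma_\xi(x_j)$ against a Gaussian of width $L$. Then $x=P'xP$ is a contraction, and $\|\partial x-wx\|=O(1/L)$ uniformly in $j$. Since $\Theta(w)=-w$, the corresponding operator $y$ satisfies
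\[
y^*y\le P,\qquad\partial y=wy+O(1/L),\qquad\varphi(P-y^*y)\to0\quad\text{as }j\to\infty .
\]
It follows that $[H,y^*y]=y^*\partial y-(\partial y)^*y=O(1/L)$. Thus \eqref{eq:work} becomes
\[
W(x)=\varphi(wN^*N)+O(1/L).
\]
As $j\to\infty$ we have $\varphi(wN^*N)\to\varphi(wP)$ and $\varphi(C^2)\to1-\varphi(P)$. Take $L$ large and then $j$ large. By \eqref{eq:P}, the work is arbitrarily small and the failure probability is below $17\theta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:circuit}}

Each vertex $y$ holds a register $(y,x)$ for every $x\in B_{R_0}(y)$. It prepares these registers in the initial marginal, independently of the other vertices. Each edge has a classical flag \emph{glued}, which is initially off and is stored at both endpoints.

The \emph{view} of a site $x$ from a vertex $w$ is the register $(y,x)$, where $y$ is the last vertex on the path from $w$ to $x$ that is reached through glued edges only. We maintain the following invariant.
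\begin{quote}
Averaged over the flags, the view from $w$ of its current ball or bag is in the current state $\nu$.
\end{quote}
A cut or a restriction to smaller sets requires no action.

Consider a surgery at $e=uv$. Within the tree $B_{3R_0}(e)$, the glued edges form components. Vertices of one component share the same view, and different components view disjoint registers. We perform two kinds of operation.
\begin{enumerate}
\item Apply the instrument to the views of $B_t(e)$ from $u$ and from $v$. On success, mark $e$ as glued.
\item For every other component, let $y$ be its vertex nearest to $e$. If $B_t(e)\subseteq X_y$, then $y$ prepares a fresh copy of $\nu_{X_y}$. It applies the instrument to its view of $B_t(e)$ and to the fresh copy. On success, it swaps its registers beyond $e$ in $X_y$ with the fresh ones.
\end{enumerate}

If $X_w$ avoids $B_t(e)$, its view from $w$ is untouched. Suppose instead that $X_w\supseteq B_t(e)$, and that $w$ is on the side of $u$. Then $B_t(e)$ and the part of $X_w$ beyond $e$ lie in the bag of every vertex on the path from $w$ to $v$. The view from $w$ undergoes the instrument together with a partner, and on success it adopts the partner's far side. The partner is either a fresh copy of $\nu$ or the view from $v$.

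The view from $v$ is in state $\nu$ by the invariant. We claim that it is also independent of the view from $w$ and of the flags that determine that view. Surgeries of one colour have disjoint supports, so the process has a bounded number of layers. Every earlier operation is supported on a set of bounded diameter in $G-e$, because $e$ has not been used. At large girth, $v$ and $w$ are far apart in $G-e$. Their backward light cones are therefore disjoint, which proves the claim.

So the view from $w$ undergoes the same channel whichever partner is used, and its average becomes $\mathcal K\nu_{X_w}$. The exchange symmetry gives the same conclusion on the side of $v$. The invariant is preserved, and $e$ is glued with probability $1-p_e$.

The output consists of the registers $(w,w)$. If all edges of a ball are glued, the output on that ball coincides with the view from its centre. This gives the stated bound. Each operation acts on boundedly many qudits in a region of bounded diameter, so it can be implemented in bounded depth with boundedly many ancillas. \qed

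\subsubsection{Proof of Lemma~\ref{lem:bethe}}

Assign to each site $x$ a subtree $U_x\subseteq B_R(x)$ containing $x$. Put $X_w=\{x:w\in U_x\}$ and $X_{uw}=X_u\cap X_w$, and define
\[
F(\nu,U)=\sum_wS(\nu_{X_w})-\sum_fS(\nu_{X_f}).
\]
Adding a vertex $w$ to $U_x$ along an edge $f$ changes $F$ by $S(x|X_w)-S(x|X_f)$. This is non-positive by strong subadditivity. Since $U_x=B_R(x)$ gives $F_R$, we obtain (a).

We also use the following observation. Let $\alpha$ be a function of sets that is non-decreasing under inclusion, and let $U$ be a subtree containing $u$. Pairing each edge of $U$ with its endpoint further from $u$ gives
\begin{equation}\label{eq:euler}
\sum_{w\in U}\alpha(X_w)-\sum_{f\subseteq U}\alpha(X_f)\ge\alpha(X_u).
\end{equation}

For (b), take $X_w=B_R(w)$ and $e=uv$. Let $\alpha(X)$ be the mutual information between the two sides of $X$. The sets containing $e$ are indexed by the vertices and edges of $U=B_R(u)\cap B_R(v)$. Write the entropy of each as the sum of the entropies of its two sides, minus $\alpha$. For $w\in U$, let $f$ be the first edge on the path from $w$ across $e$. The parts of $X_w$ and $X_f$ beyond $e$ coincide, so their entropies cancel. The remaining entropies are those of $F_R$ after the cut. The increase of $F_R$ is therefore the left side of \eqref{eq:euler}, which is at least $I_e$.

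For (c), note that the bags of a round correspond to subtrees with $B_{R'}(x)\subseteq U_x\subseteq B_R(x)$. All sites of one ball $B_t(e)$ have the same subtree. By \eqref{eq:gain} and \eqref{eq:euler}, the surgery at $e$ increases $F(\cdot,U)$ by at least $\gain(B_t(e))$. Hence
\[
F_{R'}(\nu')\ge F(\nu',U)\ge F(\nu,U)+\sum_e\gain(B_t(e))\ge F_R(\nu)+\sum_e\gain(B_t(e)).
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:price}}

We first show that weakly informative channels combine almost linearly. The \emph{leak} of a channel $W:K\to Y$ at an input state $\lambda$ is the mutual information between $Y$ and a system purifying $\lambda$.

\begin{lemma}\label{lem:weak}
There is a constant $C_0=C_0(\chi)$, and for all $m$ and $\kappa>0$ a constant $C'=C'(\chi,m,\kappa)$, with the following property. Let $\tau$ be a state on $K_0\cdots K_m$ with marginals $\tau_i\succeq\mathbf 1/\chi$. Let the channels $W_i:K_i\to Y_i$ have leaks $g_i$ at $\tau_i$, and put $c_i=\|\tau_{0i}-\tau_0\otimes\tau_i\|_2$. Then
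\begin{align}
I(K_0:Y_1\cdots Y_m)&\le\sum_i(C_0c_i^2+\kappa)g_i+C'\sum_{i<j}g_ig_j,\label{eq:weak1}\\
I(Y_1:Y_2)&\le\kappa(g_1+g_2)+C'g_1g_2 .\label{eq:weak2}
\end{align}
\end{lemma}

\begin{proof}
For a density matrix $\sigma$, restricted to its support, define in its eigenbasis
\[
\|X\|_\sigma^2=\sum_{a,b}|X_{ab}|^2\,\frac{\log\sigma_a-\log\sigma_b}{\sigma_a-\sigma_b}.
\]
This expression is order-reversing and homogeneous of degree $-1$ in $\sigma$, and $D(\rho\|\sigma)=\int_0^1(1-s)\|\rho-\sigma\|^2_{\sigma+s(\rho-\sigma)}\,ds$ \cite{GR}. Hence $D(\rho\|\sigma)\le\|\rho-\sigma\|_\sigma^2$. If $\rho\preceq2\sigma$, then also $D(\rho\|\sigma)\ge\frac14\|\rho-\sigma\|^2_\sigma$.

Call a Hermitian $X$ \emph{dominated} if $\sigma^{-1/2}X\sigma^{-1/2}$ has bounded norm. Tensor products of dominated operators are dominated. We claim that for dominated $X,X'$ and every $L\ge1$,
\begin{equation}\label{eq:product}
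\|X\otimes X'\|^2\le C\|X\|^2,\qquad
\|X\otimes X'\|^2\le\frac CL\big(\|X\|^2+\|X'\|^2\big)+Ce^L\|X\|^2\|X'\|^2 .
\end{equation}
The norms are taken at $\sigma$, $\sigma'$ and $\sigma\otimes\sigma'$, and $C$ depends only on the domination bounds.

Let $\mathsf m$ be the measure with mass $|X_{ab}|^2/\min(\sigma_a,\sigma_b)$ at $w=\log(\sigma_a/\sigma_b)$, and define $\mathsf m'$ likewise. The total mass of $\mathsf m$ is at most $2\Tr X\sigma^{-1}X\le C$. Up to absolute constant factors,
\[
\|X\|^2\asymp\int(1+|w|)e^{-|w|}\,d\mathsf m,\qquad
\|X\otimes X'\|^2\asymp\iint(1+|w+w'|)\,e^{-(|w|+|w'|+|w+w'|)/2}\,d\mathsf m\,d\mathsf m' .
\]
Let $x\ge y$ be the numbers $|w|,|w'|$ in order. Since $|w+w'|\ge x-y$, the last integrand is at most $C(1+x-y)e^{-x}$. This is at most $C(1+|w|)e^{-|w|}$, which gives the first bound. If $y\ge L$, it is at most $Ce^{-y}\le\frac CL(1+y)e^{-y}$. If $y<L$, it is at most $Ce^L(1+x)e^{-x}(1+y)e^{-y}$. This gives the second bound.

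Let $E_a$ run over a Hilbert--Schmidt orthonormal basis of traceless Hermitian matrices, and put $\sigma_i=W_i(\tau_i)$. Both $E_a$ and $W_i(E_a)$ are dominated, with bound $\chi$. The ensemble of the two states $\tau_i\pm E_a/\chi$ can be produced by measuring the purifying system. By data processing, $\|W_i(E_a)\|^2_{\sigma_i}\le4\chi^2g_i$.

The left side of \eqref{eq:weak1} is at most the relative entropy of the output state with respect to $\tau_0\otimes\sigma_1\otimes\cdots\otimes\sigma_m$. So it is at most the squared norm of their difference. Expand $\tau$ in tensor products of the $\tau_i$ and the $E_a$, and group the terms by the set $Q$ of positions that carry a traceless factor. After the channels are applied, different groups are orthogonal, and factors $\tau_0$ or $\sigma_i$ do not affect the norm.

The groups with $|Q|=1$ vanish. By the first bound in \eqref{eq:product}, the group $Q=\{0,i\}$ contributes at most $C_0c_i^2g_i$. Every other non-empty $Q$ contains two positions $i,j\ge1$, and its coefficients are bounded in terms of $\chi$ and $m$. Remove the other factors with the first bound, and apply the second with $L$ large. This proves \eqref{eq:weak1}. The same expansion on $K_1K_2$ proves \eqref{eq:weak2}.
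\end{proof}

\paragraph{Uniform decay.}
Opening edges removes some of the distant legs, so it cannot increase a leak. Choose $r_1<r_2<\cdots$ with $\omega(r_j)\le\epsilon4^{-j}$. Open every edge that has $\gamma_{r_j}>2^{-j}$ in some direction, for some $r_j\le T$. There are at most $\epsilon n$ such edges. This gives (a).

\paragraph{Two-point correlations.}
Give $\vec e$ depth $0$, and orient the edges of its branch away from it. For $\vec f$ at depth $j\ge1$, consider the state $\psi_X$ of the path $X$ between $\vec e$ and $\vec f$. Let $c(\vec e,\vec f)$ be the Hilbert--Schmidt distance between the joint marginal of these two legs and $\lambda_e\otimes\lambda_f$. It is unchanged when the path is reversed. Put
\[
V_j(\vec e)=\sum_{\vec f\text{ at depth }j}c(\vec e,\vec f)^2,\qquad v_j=\max_{\vec e}V_j(\vec e),\qquad v_0=1 .
\]
We claim that, for a constant $C=C(\chi,\Delta)$,
\begin{equation}\label{eq:KS}
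v_b\le C\,\omega'(b)\sum_{j<b}v_j .
\end{equation}

Let $\tau$ be the joint state of the root leg $K_0$ and the legs $K_i$ at depth $b$. For a Hermitian $A$ on $K_0$, define
\[
O_i=\Tr_0\big[A(\tau_{0i}-\tau_0\otimes\tau_i)\big],\qquad O=\sum_iO_i,\qquad a=\sum_i\|O_i\|_2^2 .
\]
Then $\Cov(A,O)=a$. Some element $A$ of an orthonormal Hermitian basis has $a\ge V_b(\vec e)/\chi^2$.

For an edge $\vec f$ at depth $b-j\ge1$, take the part of $O$ on the legs at or below $\vec f$. Subtract its mean, and pull it back to an operator $\widehat O_f$ on the leg of $\vec f$. Since $\lambda_f\succeq\mathbf 1/\chi$, the norm of $\widehat O_f$ is controlled by its covariances with the purifying leg. By the Cauchy--Schwarz inequality,
\[
\|\widehat O_f\|^2\le Cv_j\sum_{i\text{ at or below }\vec f}\|O_i\|_2^2 .
\]
Now group pairs of legs by the vertex at which their paths separate. This gives $\Var O\le a+\Delta\sum_f\|\widehat O_f\|^2\le Ca\sum_{j<b}v_j$. Measuring $A$ and $O$ and applying Pinsker's inequality gives $\Cov(A,O)^2\le2\gamma_b(\vec e)\Var O$. These bounds prove \eqref{eq:KS}.

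Since $\omega'(b)\to0$, inequality \eqref{eq:KS} implies $v_b\le e^{o(b)}$, uniformly over the fixed points considered. Fix $b$ with $(1-\epsilon)^bv_b\le\epsilon/(8C_0)$. Open each edge independently with probability $\epsilon$. This multiplies $V_b(\vec e)$ by $(1-\epsilon)^b$ in expectation. Then open every edge that still has $V_b>1/(4C_0)$ in some direction. The expected number of edges opened in these two steps is at most $2\epsilon|E|\le\Delta\epsilon n$. Fix an outcome that attains this bound, and call the remaining graph $G_1$. By the reversal symmetry,
\begin{equation}\label{eq:column}
\sum_{\vec e:\ \vec f\text{ is at depth }b\text{ from }\vec e}C_0\,c(\vec e,\vec f)^2\le\tfrac14\qquad\text{for every }\vec f\text{ in }G_1 .
\end{equation}

\paragraph{Entropies in terms of legs.}
Given $Z$, define sets of legs recursively. For $e=uv$, put $Y^j_{u\to v}=K_{u,e}$ if $j=0$ or $e\in Z$. Otherwise let $Y^j_{u\to v}$ be the union of the $Y^{j-1}_{v\to w}$ over the neighbours $w\ne u$ of $v$ in $G_1$. Let $g_j(u\to v)$ be the leak of the channel $K_{u,e}\to Y^j_{u\to v}$. It is non-increasing in $j$ and at most $2\log\chi$. If $j\ge i$ and the branch has no edge of $Z$ at depth less than $i$, then $g_j\le\omega'(i)$.

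Each $\psi_X$ is pure, so its sites have the same entropy as its dangling legs. In $G_1-Z$ this gives
\[
S(\mu_{B_k(v)})=S\Big(\bigcup_wY^k_{v\to w}\Big),\qquad
S(\mu_{B_k(u)\cap B_k(v)})=S\big(Y^k_{u\to v}Y^k_{v\to u}\big).
\]
For $Z=\emptyset$, the first entropy is at least $\sum_w\big(S(Y^k_{v\to w})-\gamma_k(v\to w)\big)$, and the second is at most $S(Y^k_{u\to v})+S(Y^k_{v\to u})$. This proves (b). For general $Z$, subadditivity in the first entropy gives
\begin{equation}\label{eq:Fk}
F_k(\mu)\le\sum_{e\in Z}2S(\lambda_e)+\sum_{uv\notin Z}I\big(Y^k_{u\to v}:Y^k_{v\to u}\big).
\end{equation}

\paragraph{The total leak is linear in $|Z|$.}
Let $\Gamma_j=\sum_{\vec e}g_j(\vec e)$. Apply \eqref{eq:weak1} to the at most $\Delta^b$ legs at depth $b$, with $\kappa=\Delta^{-b}/8$. Choose $i$ with $C'\Delta^b\omega'(i)\le\kappa$. If $j\ge i$ and the branch of $\vec e$ has no edge of $Z$ at depth less than $b+i$, then
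\[
g_{j+b}(\vec e)\le\sum_{\vec f\text{ at depth }b}\big(C_0\,c(\vec e,\vec f)^2+2\kappa\big)\,g_j(\vec f).
\]
The number of remaining directed edges is at most a constant times $|Z|$. Summing and using \eqref{eq:column} gives $\Gamma_{j+b}\le\frac12\Gamma_j+\frac12M_0|Z|$ for a constant $M_0\ge1$. Therefore $\Gamma_k\le M_0|Z|+\delta n$ for all sufficiently large $k$.

Finally, suppose that the edges of $Z$ are at mutual distance greater than $s$, and that $k\ge s$. For each $uv\notin Z$, at least one of the two leaks $g_k(u\to v)$ and $g_k(v\to u)$ is at most $\omega'(\lfloor s/2\rfloor)$. Use \eqref{eq:weak2} with $\kappa$ small, and then take $s$ large. This gives
\[
I\big(Y^k_{u\to v}:Y^k_{v\to u}\big)\le\min(1,\epsilon'/M_0)\,\big(g_k(u\to v)+g_k(v\to u)\big).
\]
The last sum in \eqref{eq:Fk} is then at most $\epsilon'|Z|+\delta n$, which proves (c). \qed

\end{document}
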